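# High-Resolution Image Reconstruction from Randomly Displaced Sensors: Nearly Optimal Edge Recovery beyond the Nominal Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L\times L$ array of shifted sensors is designed to magnify $L$ times, and its displacement errors are usually treated as a defect. We show that for piecewise constant scenes they are a source of information. We study the Bose–Boo model with known displacement errors, independent and uniform over their whole admissible range. The data contain Gaussian noise of level $\sigma\le1$ and salt-and-pepper noise of any fixed density $r<1$. For scenes with $C^\alpha$ edges, $\alpha\ge1$, that are sparse along rows and columns, the minimax $L^1$ error per unit area is $L^{-2\alpha}+(\sigma/L)^{2\alpha/(2\alpha+3)}$, up to logarithms. No placement of $L^2$ sensors has a better order, and the perfectly aligned array cannot beat $L^{-\alpha}$. For Lipschitz edges, the convex $\mathrm{env}_{\ell^1}$/TV model attains the rate with $\alpha=1$ if the scene is two-tone or has a smooth calibration. Without Gaussian noise, its $\ell^1$ limit recovers digital scenes of these two kinds exactly, with high probability, at magnifications up to order $L^2/\log^2(NL)$, where each sensor has $N\times N$ units. The aligned array cannot identify all such scenes at magnification $10L$.

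**Key words.** High-resolution image reconstruction, displacement errors, $\mathrm{env}_{\ell^1}$/TV model, exact recovery, minimax rate.

## 1. Introduction

High-resolution (HR) image reconstruction combines several coarse views of a scene into one finer image. In the system of Bose and Boo [3], the views come from $L\times L$ sensors shifted by multiples of $1/L$ of a sensing unit. The observation model is
$$Y(x)=(Au)(x)+\text{noise},$$
where $A$ averages the scene $u$ over a sensing unit centered at $x$. The image is then sought on a grid $L$ times finer than the sensors, so that magnification $m$ costs $m^2$ frames.

Real sensors miss their intended positions. These displacement errors have been analyzed as a perturbation to be corrected [5, 17], and in the linear theory regular shifts tend to be the most robust [18]. Long, Lu, Shen and Xu [15] proposed the $\mathrm{env}_{\ell^1}$/TV model for displaced sensors under mixed Gaussian and impulse noise. They proved that a fixed-point proximity algorithm converges to a minimizer. Their analysis does not estimate the distance from that minimizer to the scene, or say how much resolution the data contain.

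Conditioning limits on super-resolution were given in [1, 13]. With a sparsity prior, Felzenszwalb [9] proved exact deconvolution of a box in one dimension. Litterio et al. [14] showed experimentally that TV permits large magnifications and that irregular motion can help. Exact recovery is also known for point sources under impulse noise [2] and for axis-parallel edges from Fourier data [11]. Closest to our error bounds is the work of Cohen, Mula and Somacal [6], who recover a set with $C^\alpha$ boundary, $\alpha>1$, to order $L^{-\alpha}$ from exact cell averages on a grid of mesh $1/L$. The data of the aligned array are sums of such averages.

The first contribution of this paper is to show that random displacements double this exponent without adding measurements. Assume that the displacement errors are known, independent and uniform over their full range, and that the edges are sparse along rows and columns. For fixed $r<1$ and up to logarithms, the optimal error is then
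$$L^{-2\alpha}+(\sigma/L)^{2\alpha/(2\alpha+3)}$$
(Theorems 5.1 and 6.1). For $\alpha=1$ we also allow corners and junctions. The upper bound in this generality uses a nonconvex estimator.

The second contribution concerns the convex model of [15]. It attains the rate with $\alpha=1$ on two-tone scenes and on calibrated gray-level scenes, as defined in Section 2 (Theorem 5.2). When $\sigma=0$, it recovers digital scenes of these kinds exactly at magnification $m$ from $O(m\log^2(Nm))$ frames (Theorem 5.3). At least a constant times $m$ frames are necessary, and an aligned array needs a constant times $m^2$.

The reason is that an edge is locally determined by integrals over horizontal or vertical strips. The aligned array places the borders of its units at only $L$ positions per unit length, while the displaced array uses $L^2$ positions in each direction.

Several of our tools are borrowed. The test functions of Lemma 3.2 localize the additive sets of two-direction tomography [10]. Calibrations enter through the Bregman distance argument of [4]. Section 4 uses hyperbolic cross projections [8] and the contraction approach to $L^1$ discretization [19]. The lower bound follows the method for boundary fragments in [12]. Jittered sampling itself is a classical remedy for aliasing [7].

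Section 2 describes the model and the scenes. Section 3 proves deterministic stability estimates, and Section 4 analyzes the fidelity term. The recovery theorems are in Section 5 and the lower bounds in Section 6. Section 7 concludes.

## 2. The Bose–Boo Formulation and the Scenes

We take the side of a sensing unit as the unit of length. A scene is a function on $[0,N]^2$. The Neumann boundary condition extends it by reflection to $\mathbb T=(\mathbb R/2N\mathbb Z)^2$, and all geometric conditions refer to this extension. Distances are in the maximum norm. Squares are open and axis-parallel unless stated otherwise, and $kP$ is the concentric $k$-fold dilate of $P$.

Let $B=[-\frac12,\frac12]^2$ and $(Au)(x)=\int_{x+B}u$. For $L\ge3$, the sensor $[p,q]$ has offset
$$X_{p,q}=\tfrac1L\big(p-\tfrac12+\varepsilon^x_{p,q},\ q-\tfrac12+\varepsilon^y_{p,q}\big),\qquad 1\le p,q\le L.$$
It samples $Au$ at $n+X_{p,q}$ for $n\in\{0,\dots,N-1\}^2$. The array is *aligned* if all displacement errors vanish. In Sections 4 and 5 the errors are known, independent and uniform on $(-\frac12,\frac12)$.

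Independently at each sample point $x$, the datum $Y(x)$ is $(Au)(x)+\sigma\xi_x$ with probability $1-r$, where $\xi_x$ is standard normal. It is $0$ or $1$ with probability $r/2$ each.

Fix $0\le\omega_0<\omega_1\le1$ and let $\Omega=\{w:\omega_0\le w\le\omega_1\}$. Let $\Omega_m$ consist of the members of $\Omega$ that are constant on pixels of side $1/m$, and let $\Pi_m$ denote averaging over this grid. The Moreau envelope $\mathrm{env}_\tau(t)$ equals $t^2/(2\tau)$ for $|t|\le\tau$ and $|t|-\tau/2$ otherwise, with $\mathrm{env}_0(t)=|t|$. The $\mathrm{env}_{\ell^1}$/TV model is
$$\min_w\ F(w)+\mu\,\mathrm{TV}(w),\qquad F(w)=\frac1{L^2}\sum_x\mathrm{env}_\tau\big((Aw)(x)-Y(x)\big).\tag{1}$$
Here $\mathrm{TV}(w)=\int|Dw|$, and $|\cdot|$ is either the $\ell^1$ norm (anisotropic case) or the $\ell^2$ norm (isotropic case). Its dual norm is $|\cdot|_\circ$.

Up to normalization, the problem in [15] is the anisotropic case on $\Omega_L$. For $\tau>0$, the algorithm given there applies equally on $\Omega_m$. We assume throughout that
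$$0\le\tau\le3\sigma,\qquad \tau\le u\le1-\tau.\tag{2}$$
The choice $\tau=0$ is always allowed.

We now describe the scenes. Fix $\Lambda\ge1$, an integer $K$, and $\rho$ such that $1/\rho\ge2$ is an integer. The edge set $\Gamma=\Gamma(u)$ is the support of $Du$, and $\Gamma_s$ is its closed $s$-neighborhood.

A function is *simple* on a square if it is constant there, or constant on each side of a graph $x_2=f(x_1)$ or $x_1=f(x_2)$ with $f:\mathbb R\to\mathbb R$ $\Lambda$-Lipschitz. A set is *sparse* if, for all $x$ and $i=1,2$, it contains at most $K/8$ of the points $x+e_i,\dots,x+Ke_i$.

**Definition 2.1.** The class $\mathcal S_*$ consists of the scenes $u\in\Omega$ with the following properties.

- (S1) There is a set $\Sigma$ of vertices, at most $K$ in each unit square, such that for $x\notin\Sigma$ the scene is simple on the square with center $x$ and side $\rho\min\{1,\operatorname{dist}(x,\Sigma)\}$.
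- (S2) The set $\Gamma_\rho$ is sparse.

The class $\mathcal S_1$ is obtained by requiring $\Sigma=\emptyset$. For $\alpha>1$, the class $\mathcal S_\alpha$ also requires $\|f'\|_{C^{\alpha-1}}\le\Lambda$ in the Hölder norm.

Condition (S1) admits networks of $C^1$ arcs that meet at nonzero angles. Some condition like (S2) is needed, because stripes of period one have constant box averages.

A scene in $\Omega_m$ is *$m$-digital* if it satisfies the definition of $\mathcal S_1$ with each $f$ replaced by a step function $\Pi_mf$ having values in $m^{-1}\mathbb Z$. Every step function with such values and jumps $O(1/m)$ has this form with $\Lambda=O(1)$: interpolate between midpoints, then restore the means with tent functions.

**Definition 2.2.** A scene that is $m$-digital or lies in $\mathcal S_*$ is *two-tone* if it takes only the values $\omega_0,\omega_1$ and $\Gamma_2$ is sparse. A scene that is $m$-digital or lies in $\mathcal S_1$ is *calibrated* if there is a vector field $z$ on $\mathbb T$ with
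$$\|z\|_{C^3}\le\Lambda,\qquad |z|_\circ\le1,\qquad z\cdot Du=|Du|.$$

For suitable constants, the two-tone scenes include discs and polygons on a large enough uniform background. For isotropic TV, disjoint closed $C^4$ edges are calibrated by an extension of their normal. For anisotropic TV, the edges may be rough monotone arcs joined at their extreme points by horizontal and vertical segments. Section 6 gives an example.

Constants $C,c,C_1,\dots$ may depend on $\alpha,\Lambda,K,\rho,\omega_1-\omega_0$ and on the tuning constant $\kappa$ below. They never depend on $N,L,m,\sigma,r$ or $\tau$.

## 3. Stability of the Box Average

In this section we bound $h=w-u$ in terms of $Ah$. Integrals are over $\mathbb T$. This multiplies $L^1$ norms and total variations by four, which only affects constants.

Call $v$ a *test function* if $v,\partial_1v,\partial_2v$ and $\partial_1\partial_2v$ are bounded by one. Put $\|h\|_*=\sup\int hv$ over test functions, and define $\|h\|_{*,P}$ using only those compactly supported in $P$. Adding test functions shows that $\sum_P\|h\|_{*,P}\le C\|h\|_*$ for any family of squares with bounded overlap.

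Let $Q$ range over the squares of side $\rho$ with centers $x_Q\in\frac\rho2\mathbb Z^2$. Let $\{\chi_Q\}$ be a subordinate smooth partition of unity formed by translates of one function. For $1\le a,b\le K$, set
$$\Delta_{a,b}v=v-v(\cdot-ae_1)-v(\cdot-be_2)+v(\cdot-ae_1-be_2).$$
Integrating $\partial_1\partial_2v$ over a box and telescoping gives
$$\Delta_{a,b}v=Ap,\qquad p=\sum_{i=1}^a\sum_{j=1}^b(\partial_1\partial_2v)\big(\cdot-(i-\tfrac12,j-\tfrac12)\big).\tag{3}$$

Given a set $U$, call $(a,b)$ *admissible* for $Q$ if $x_Q+ae_1$, $x_Q+be_2$ and $x_Q+ae_1+be_2$ all lie outside $U$. If $U$ is sparse, at least $5K^2/8$ pairs are admissible. If $U$ is a union of two sparse sets, at least $K^2/4$ are.

**Lemma 3.1.** *If $U$ is a union of two sparse sets, then*
$$\|h\|_*\le C\Big(\|Ah\|_1+\sum_{x_Q\notin U}\min_{d\in\mathbb R}\|h-d\|_{L^1(Q)}\Big).$$

*Proof.* Let $v$ be a test function. Put $m_Q=\int\chi_Qv/\int\chi_Q$ and $\varphi=\sum m_Q\chi_Q$. The derivatives of $\varphi$ of any fixed order are bounded, and
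$$\varphi-A\varphi=\operatorname{div}\zeta,\qquad \zeta(x)=-\int_B\int_0^1y\,\varphi(x+sy)\,ds\,dy.$$
Hence $v=A\varphi+\sum_Qv_Q$, where $v_Q=\chi_Q(v-m_Q)+\operatorname{div}(\chi_Q\zeta)$. Each $v_Q$ is a bounded multiple of a test function, is supported in $Q$, and has integral zero.

Choose an admissible pair for each $Q$. By (3), $v_Q$ equals $Ap_Q$ plus three signed translates of $v_Q$. The function $p_Q$ is bounded and supported within distance $K$ of $Q$. The translates have integral zero and lie in squares centered outside $U$. Integrate against $h$ and use the symmetry of $A$. Each point and each square is counted a bounded number of times, which gives the claim. □

The next lemma converts this weak norm into the $L^1$ norm near an edge.

**Lemma 3.2.** *Let $P$ be a square of side $s\le\frac14$ that meets the graph of a $\Lambda$-Lipschitz function $f$, and let $g(x)=\pm(f(x_1)-x_2)$. If $|h|\le1$, $d\in[-1,1]$ and $t>0$, then*
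$$t\|h\|_{L^1(P)}\le C\big(\|h\|_{*,2P}+I+t^2\big),\qquad I=\int_{2P}\big((h-d)g\big)_-.$$

*Proof.* We may assume $t\le s^2$. Let $y\in P$ lie on the graph. The two squares of side $s/(8\Lambda)$ centered at $y\pm\frac s4e_2$ lie in $\frac74P$. On them $g$ has opposite signs and $|g|\ge s/8$.

Add a bounded multiple of a bump on one of these squares to a standard cutoff. This gives a smooth $\chi\ge0$, supported in $2P$, with
$$\chi\ge1\text{ on }\tfrac74P,\qquad\int\chi g=0,\qquad|\nabla^j\chi|\le Cs^{-j}\quad(j\le2).$$
On $2P$ we have $|g|\le Cs$, $|\nabla g|\le C$ and $\partial_1\partial_2g=0$. Therefore $s\chi g$ is a bounded multiple of a test function. With $\gamma=\|h\|_{*,2P}+I$,
$$s\int\chi|h-d||g|=s\int h\chi g+2s\int\chi\big((h-d)g\big)_-\le C\gamma.\tag{4}$$

Let $\psi$ be a bump of height one on one of the two small squares. Then $s^2\psi$ is a bounded multiple of a test function, and (4) gives
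$$cs^4|d|\le s^2\Big|\int h\psi\Big|+s^2\int|h-d|\psi\le C\gamma.$$
The set $\{x\in P:s|g(x)|<t\}$ has area at most $2t$. Thus $t\|h\|_{L^1(P)}\le ts^2|d|+C\gamma+4t^2$, and the result follows. □

**Proposition 3.3.** *Let $0<t\le1$.*

*(a) If $u,w\in\mathcal S_*$, or if $u\in\mathcal S_*$ is two-tone and $w\in\Omega$, then*
$$t\|h\|_1\le C\big(\|Ah\|_1+N^2t^2\log(2/t)\big).$$
*(b) If $u,w\in\mathcal S_\alpha$ with $\alpha>1$, then $t\|h\|_1\le C(\|Ah\|_1+N^2t^{\alpha+1})$.*

*Proof.* We first show that
$$\|h\|_*\le C\|Ah\|_1.\tag{5}$$
If both scenes lie in $\mathcal S_*$, take $U=\Gamma_\rho(u)\cup\Gamma_\rho(w)$. The sum in Lemma 3.1 then vanishes.

In the two-tone case take $U=\Gamma_2$. If $x_Q\notin U$ and $x\in Q$, then $u$ is constant on $x+B\supset Q$. So $h$ has one sign there, and $|Ah(x)|\ge\|h\|_{L^1(Q)}$. Integrating over $x\in Q$ and summing proves (5).

(a) Let $\Sigma'$ be the union of the vertex sets. Take the maximal dyadic squares $P$, with side $s_P$ and center $x_P$, such that $8s_P\le\rho\min\{1,\operatorname{dist}(x_P,\Sigma')\}$. These Whitney squares cover $\mathbb T$ up to a null set. The squares $8P$ have bounded overlap, and there are at most $CN^2$ of each size. Summing their sides shows in passing that $\mathrm{TV}(u)\le CN^2$.

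The squares with $s_P^2<t$ have total area at most $CN^2t$. The others number at most $CN^2\log(2/t)$. By (5), it suffices to prove for each of the latter that
$$t\|h\|_{L^1(P)}\le C(\|h\|_{*,8P}+t^2).\tag{6}$$
If $h$ has one sign on $2P$, this follows by testing with $s_P^2$ times a cutoff.

In the two-tone case, either $h$ has one sign on $2P$ or $\Gamma$ meets $2P$. In the second event, Lemma 3.2 applies to $2P$ with $d=0$ and $I=0$.

Now let $u,w\in\mathcal S_*$. If neither edge set meets $2P$, then $h$ is constant there. Otherwise, count the edge sets that meet $2P$, $4P$ and $8P$. Two consecutive counts agree. So there is $P'\in\{2P,4P\}$ such that every edge set meeting $2P'$ also meets $P'$.

Exchanging $u$ and $w$ if necessary, assume that $u$ has the larger oscillation on $2P'$. Then $\Gamma(u)$ meets $P'$. Choose $d$ so that $w-d$ lies between the two values of $u$ on $2P'$. Then $(h-d)g\ge0$ for the appropriate sign of $g$, and Lemma 3.2 gives (6).

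(b) Fix a large constant $T=T(\Lambda)$, and then a small dyadic number $s$. Tile $\mathbb T$ by squares $P$ of side $s$. By the same counting argument, there is $P'\in\{P,TP,T^2P\}$ such that every edge set meeting $TP'$ meets $P'$. If a scene is constant on $TP'$, assign it an edge of zero contrast through $P'$. Put $\gamma=\|h\|_{*,TP'}$.

For small $s$, the slope of each graph varies by at most $\frac14$ across $TP'$. Thus each graph either has slope at most $\frac12$, or is also a graph over the other axis with bounded $C^\alpha$ norm. Two cases remain.

In the first case, the graphs are over different axes and both have slope at most $\frac12$. Each of the four combinations of sides then contains a square of side comparable to $s$ inside $TP'$. Testing with bumps shows that all four values of $h$ are $O(\gamma)$.

In the second case, both are graphs over one axis, say the first. Let $R\subset TP'$ be the concentric rectangle with the width of $2P'$ and the height of $TP'$. On $R$ write
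$$u=u_0+u_1\mathbf 1_{\{x_2>f\}},\qquad w=w_0+w_1\mathbf 1_{\{x_2>\tilde f\}}.$$
Since $T$ is large, both graphs stay in the middle half of $R$. Bumps in the top and bottom quarters give $|u_0-w_0|+|u_1-w_1|\le C\gamma$. Hence
$$h=u_1\big(\mathbf 1_{\{x_2>\tilde f\}}-\mathbf 1_{\{x_2>f\}}\big)+O(\gamma)\quad\text{on }R.$$

Put $\varphi=u_1(f-\tilde f)$, and let $J$ be the base of $P'$. Test with $a(x_1)b(x_2)$, where $b$ is a cutoff equal to one on the middle half. This gives
$$\Big|\int\varphi a\Big|\le C\gamma(\|a\|_\infty+\|a'\|_\infty)\quad\text{for $a$ supported in }2J.$$
We may assume $t\le s/4$. Let $k_t$ be a smooth even kernel at scale $t$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Taking $a=k_t*(\mathbf 1_J\operatorname{sgn}(k_t*\varphi))$ yields $\|k_t*\varphi\|_{L^1(J)}\le C\gamma/t$. Also $|\varphi-k_t*\varphi|\le Ct^\alpha$ on $J$.

In both cases, $t\|h\|_{L^1(P)}\le C(\gamma+t^{\alpha+1})$. Sum over $P$ and use (5). □

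For calibrated scenes, total variation makes it unnecessary to assume that $w$ is piecewise constant. Define
$$\mathcal D_\kappa=\|Ah\|_1+\kappa\big(\mathrm{TV}(w)-\mathrm{TV}(u)\big).$$

**Proposition 3.4.** *There is $\kappa_0>0$ such that, if $u\in\mathcal S_1$ is calibrated, $0<\kappa\le\kappa_0$, $w\in\Omega\cap BV$ and $t>0$, then*
$$t\|h\|_1\le C(\mathcal D_\kappa+N^2t^2).$$

*Proof.* Fix a small dyadic $s<\rho$. Take a smooth cutoff $0\le\psi\le1$ that equals one on $\Gamma$ and vanishes outside $\Gamma_{s/4}$. Let $\mathcal A_Q$ be the set of admissible pairs for $U=\Gamma_\rho$, and define
$$\tilde z=\sum_Q\frac1{\#\mathcal A_Q}\sum_{(a,b)\in\mathcal A_Q}\Delta_{a,b}(\chi_Q\psi z)=\psi z+z'.$$
By admissibility, $z'=0$ on $\Gamma_{\rho/2}$. By sparseness,
$$|z'(x)|_\circ\le\frac8{5K^2}\sum_{a,b=1}^K\big[\psi(x-ae_1)+\psi(x-be_2)+\psi(x-ae_1-be_2)\big]\le\frac35.$$

By (3), $\operatorname{div}\tilde z=Ap$ with $\|p\|_\infty\le C_0$. Since $\tilde z\cdot Du=|Du|$, the nonnegative measure $\mathcal B=|Dw|-\tilde z\cdot Dw$ satisfies
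$$\mathcal B(\mathbb T)=\mathrm{TV}(w)-\mathrm{TV}(u)+\int p\,Ah.$$
With $\kappa_0=1/(2C_0)$, we obtain $\mathcal B(\mathbb T)+\|Ah\|_1\le C\mathcal D_\kappa$.

Outside $\Gamma_{s/4}$ we have $Dh=Dw$ and $\mathcal B\ge\frac25|Dw|$. Lemma 3.1 and Poincaré's inequality therefore give $\|h\|_*\le C\mathcal D_\kappa$. For a mollifier $k$ of radius $s/4$,
$$\|h\|_{L^1(\mathbb T\setminus\Gamma_{s/2})}\le C|Dh|(\mathbb T\setminus\Gamma_{s/4})+\|k*h\|_1\le C\mathcal D_\kappa,\tag{7}$$
because $\|k*h\|_1\le C\|h\|_*$.

Tile $\mathbb T$ by squares $P$ of side $s$. Those for which $2P$ misses $\Gamma$ are covered by (7). For any other square, assume by symmetry that the edge is $x_2=f(x_1)$ and that $u$ is larger above it. Put $g=f(x_1)-x_2$.

Let $R$ be the concentric rectangle with the width of $6P$ and height $Ts$. Choose $T=T(\Lambda)$ so that its top and bottom quarters stay at distance more than $s$ from the graph. For small $s$, the scene is simple on a square containing the $s$-neighborhood of $R$.

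The calibration identity gives $z_2\ge1/(2\Lambda)$ at some point of $3P$. For small $s$, it follows that $z_2\ge\beta:=1/(4\Lambda)$ on $R$. Then $|z-\beta e_2|_\circ\le1$ for either norm, so that
$$|\xi|-z\cdot\xi\ge\beta(\xi_2)_-\qquad(\xi\in\mathbb R^2).$$
The same inequality holds with $\psi z$ in place of $z$ by convexity, and with $z'$ because $\beta<\frac25$. Consequently $\beta(D_2w)_-(R)\le\mathcal B(R)$.

Let $J(x_1)$ be the total decrease of $w$ along the vertical section of $R$ at $x_1$. Below the graph, $h(x)\ge-|h(x_1,y)|-J(x_1)$ for almost every height $y$ in the bottom quarter. Above it, $h(x)\le|h(x_1,y)|+J(x_1)$ for almost every $y$ in the top quarter. Averaging in $y$ and integrating gives
$$\int_{6P}(hg)_-\le C\big(\|h\|_{L^1(R\setminus\Gamma_{s/2})}+\mathcal B(R)\big).\tag{8}$$
The right sides sum to at most $C\mathcal D_\kappa$. Apply Lemma 3.2 to $3P$ with $d=0$, and sum over $P$. □

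On a pixel grid the additive error term disappears.

**Proposition 3.5.** *There is a constant $m_0$ with the following property. Let $m\ge m_0$, let $u$ be $m$-digital, and let $w\in\Omega_m$. If $u$ is calibrated for anisotropic TV and $0<\kappa\le\kappa_0$, then $\|h\|_1\le Cm\mathcal D_\kappa$. If $u$ is two-tone, then $\|h\|_1\le Cm\|Ah\|_1$.*

*Proof.* In the calibrated case, follow the preceding proof up to (8). If the staircase meets $2P$ and $m$ is large, then $3P$ meets both the graph of $f$ and a horizontal step, on which $z_2=1$.

The function $\bar g=\Pi_mg$ satisfies $|\bar g|\ge1/(2m)$ and is positive exactly below the staircase. So (8) holds with $\bar g$ in place of $g$.

Let $\chi$ be the cutoff of Lemma 3.2 for $3P$. On each pixel, $h$ is constant, $g-\bar g$ has mean zero and size $O(1/m)$, and $\chi$ varies by $O(1/m)$. Hence
$$\Big|\int h\chi(g-\bar g)\Big|\le Cm^{-2}\|h\|_{L^1(7P)}.$$
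As in (4), we obtain
$$\frac1{2m}\|h\|_{L^1(P)}\le C\Big(\|h\|_{*,6P}+\int_{6P}(h\bar g)_-+m^{-2}\|h\|_{L^1(7P)}\Big).$$
Sum over the edge squares, add (7), and absorb the last term for $m\ge m_0$.

In the two-tone case, (5) holds by the same proof as before, and $h\bar g\ge0$. On the squares for which $2P$ misses $\Gamma$, the function $h$ has one sign, so $\|h\|_{L^1(P)}\le C\|h\|_{*,2P}$. The same summation applies. □

## 4. Analysis of the Fidelity Term

We now show that the displaced samples control $\|Ah\|_1$ up to an error of about $L^{-2}\|h\|_1$. From here on, norms and total variations are over $[0,N]^2$ unless stated otherwise.

Let $M=L^2$ and $S=[0,1]^2$, and number the offsets $X_1,\dots,X_M$. They are independent, and their average distribution is uniform on $S$. With independent random signs $\zeta_i$, put $\nu(G)=M^{-1}\sum_i\zeta_iG(X_i)$. For $h\in L^1(S+B)$, write $G=Ah|_S$ and $V=\|h\|_{L^1(S+B)}$.

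**Lemma 4.1.** *Let $\ell\ge\log L$, $0<\eta\le1$ and $\beta=C\ell^2/(\eta M)$, where $C$ is a large absolute constant. With probability at least $1-e^{-10\ell}$,*
$$|\nu(G)|\le\eta\|G\|_{L^1(S)}+\beta V\quad\text{for all }h.$$

*Proof.* For fixed $\varphi$, Bernstein's inequality gives
$$|\nu(\varphi)|\le C\big(\sqrt{\ell/M}\,\|\varphi\|_2+(\ell/M)\|\varphi\|_\infty\big)\tag{9}$$
except with probability $e^{-30\ell}$. We use it for $O(M^4)$ functions.

Let $W_j$ be the projection onto level $j$ of the univariate Haar basis, where level zero consists of the constants. For an interval $J$, we have $\|W_j\mathbf 1_J\|_\infty\le1$ and $\|W_j\mathbf 1_J\|_2^2\le4\cdot2^{-j}$.

Let $C'$ be a large constant. Choose the largest $k\ge0$ with $2^k\le\eta^2M/(C'\ell^2)$, and set
$$\mathcal H=\sum_{i+j\le k}W_i\otimes W_j.$$
The sections $H_x$ of its kernel satisfy $\|H_x\|_2^2,\ \|H_x\|_\infty\le2(k+1)2^k$. There are at most $4^k\le M^2$ distinct sections, and $k+1\le C\ell$. For large $C'$, (9) gives $\sup_x|\nu(H_x)|\le\eta$. Thus
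$$|\nu(\mathcal H\varphi)|\le\eta\|\varphi\|_1\quad\text{for all }\varphi.\tag{10}$$

For an axis-parallel rectangle $R\subset S$,
$$\|\mathbf 1_R-\mathcal H\mathbf 1_R\|_2^2\le16\sum_{i+j>k}2^{-i-j}\le C(k+1)2^{-k},\qquad\|\mathbf 1_R-\mathcal H\mathbf 1_R\|_\infty\le k+2.$$
The second bound holds because each partial sum $\sum_{j\le k-i}W_j$ is an averaging operator. By (9),
$$|\nu(\mathbf 1_R-\mathcal H\mathbf 1_R)|\le C\ell^2/(\eta M)\tag{11}$$
for all rectangles with corners in $M^{-1}\mathbb Z^2$. If no $k$ exists, take $\mathcal H=0$. Then (10) is trivial, and (11) follows directly from (9).

Each horizontal or vertical grid strip of width $1/M$ contains one offset in expectation. By Bernstein's inequality, all of them contain at most $C\ell$ offsets, except with probability $e^{-20\ell}$. An arbitrary rectangle differs from a grid rectangle only inside four such strips. Together with (10), this extends (11) to all rectangles.

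Finally, $G=\int h(y)\mathbf 1_{(y+B)\cap S}\,dy$. Apply (10) to $\mathcal HG$ and (11) to $G-\mathcal HG$. □

**Proposition 4.2.** *Let $u\in\Omega$ satisfy (2). Let $\ell\ge\log L$ and $0<\lambda\le1$, and put*
$$\delta_\ell=\frac{\ell}{(1-r)L},\qquad\theta=\tfrac12c_0(1-r)\lambda,$$
*where $c_0\in(0,1]$ is a suitable absolute constant. There is a random variable $Z\ge0$ with $\mathbb EZ\le8N^2e^{-10\ell}$ such that, for all $w\in\Omega$ and $h=w-u$,*
$$F(w)-F(u)\ge\theta\Big(\|Ah\|_1-C\frac{\delta_\ell^2}{\lambda^2}\|h\|_1-2\lambda\sigma N^2\Big)-Z.\tag{12}$$
*If $\sigma=\tau=0$ and $\ell=\log(NL)$, then (12) holds with $Z=0$ with probability at least $1-(NL)^{-6}$.*

*Proof.* Fix a cell $n+S$ and translate it to $S$. Put $b_i=(Au)(X_i)$ and
$$\phi_i(t)=\mathrm{env}_\tau(b_i+t-Y(X_i))-\mathrm{env}_\tau(b_i-Y(X_i)).$$
These functions are 1-Lipschitz and vanish at zero. The pairs $(X_i,\phi_i)$ are independent. The cell contributes $\Phi(h)=M^{-1}\sum_i\phi_i(G(X_i))$ to $F(w)-F(u)$.

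We first bound the mean. We have $\mathrm{env}_\tau(y)\ge|y|-\tau/2$, with equality for $|y|\ge\tau$. By (2), the function $y\mapsto\mathrm{env}_\tau(y)+\mathrm{env}_\tau(1-y)$ is therefore minimal at $b_i$. So the impulses contribute a nonnegative amount to the mean.

For $\sigma>0$, the even convex function
$$\psi(t)=\mathbb E\,\mathrm{env}_\tau(t-\sigma\xi)-\mathbb E\,\mathrm{env}_\tau(\sigma\xi)$$
has $\psi''(t)=\tau^{-1}\mathbb P(|t-\sigma\xi|\le\tau)\ge c/\sigma$ for $|t|\le\sigma$. At $\tau=0$ this is read as a limit. Hence
$$\psi(t)\ge c_0\min\{t^2/\sigma,|t|\}\ge c_0\lambda(|t|-\lambda\sigma).$$
The last bound also holds for $\sigma=0$. It follows that
$$\mathbb E\Phi(h)\ge2\theta\big(\|G\|_{L^1(S)}-\lambda\sigma\big).\tag{13}$$

Next take $\eta=\theta/2$ in Lemma 4.1, and put $p(h)=\eta\|G\|_{L^1(S)}+\beta V$. Define
$$Z_n=\sup_{V\le4}\big[\mathbb E\Phi(h)-\Phi(h)-2p(h)\big]\ge0.$$
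Symmetrization and contraction give
$$\mathbb EZ_n\le2\,\mathbb E\sup_{V\le4}\Big[\frac1M\sum_i\zeta_i\phi_i(G(X_i))-p(h)\Big]\le2\,\mathbb E\sup_{V\le4}\big[\nu(G)-p(h)\big].$$
The contraction step allows the additive term $p$ [16]. It follows, one sign at a time, from the inequality
$$\sup(a+\phi(b))+\sup(a-\phi(b))\le\sup(a+b)+\sup(a-b),$$
valid for 1-Lipschitz $\phi$ and any set of pairs $(a,b)$.

Since $|G|\le V\le4$, Lemma 4.1 yields $\mathbb EZ_n\le8e^{-10\ell}$. Every $h=w-u$ has $V\le4$, so (13) gives
$$\Phi(h)\ge\theta\big(\|G\|_{L^1(S)}-2\lambda\sigma\big)-2\beta V-Z_n.$$
Sum over the cells. The values of $V$ sum to at most $C\|h\|_1$, and $\beta/\theta\le C\delta_\ell^2/\lambda^2$. This proves (12).

If $\sigma=\tau=0$, replace $\phi_i$ by $\phi_i^0(t)=\lim_{s\downarrow0}\phi_i(st)/s$, which is at most $\phi_i(t)$ by convexity. This function is 1-Lipschitz and positively homogeneous, and (13) still holds.

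Since $\beta\ge L^{-2}$, Markov's inequality gives $Z_n\le4\beta$ in all cells, except with probability at most $2(NL)^{-8}$. On this event, rescale each $h$ so that $V=4$. By homogeneity, $Z_n$ may be replaced by $\beta V$, which is absorbed into the constant in (12). □

## 5. High-Resolution Image Reconstruction

We now combine the two preceding sections. Set
$$\delta=\frac{\log L}{(1-r)L},\qquad t_\alpha=\max\big\{\delta^2,\ (\sigma\delta)^{2/(2\alpha+3)}\big\}.$$
All estimators are taken to be measurable, and (2) is assumed.

Write $t=t_\alpha$, and apply Proposition 4.2 with $\ell=\alpha\log L$ and $\lambda=\delta/\sqrt t\le1$. Then
$$\theta=\frac{c_0\log L}{2L\sqrt t},\qquad\lambda\sigma\le t^{\alpha+1},\qquad\theta t^{\alpha+1}\ge cL^{-4\alpha}.\tag{14}$$
Thus, for all $w\in\Omega$,
$$F(w)-F(u)\ge\theta\big(\|Ah\|_1-C_1t\|h\|_1\big)-Z',\qquad\mathbb EZ'\le CN^2\theta t^{\alpha+1},\tag{15}$$
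where $Z'\ge0$ does not depend on $w$.

**Theorem 5.1.** *Let $\alpha>1$ and $u\in\mathcal S_\alpha$. If $\hat u\in\mathcal S_\alpha$ minimizes $F$ over $\mathcal S_\alpha$ to within $N^2L^{-4\alpha}$, then*
$$N^{-2}\,\mathbb E\|\hat u-u\|_1\le C\big(\delta^{2\alpha}+(\sigma\delta)^{2\alpha/(2\alpha+3)}\big).$$
*For the classes $\mathcal S_1$ and $\mathcal S_*$, the same holds with $\alpha=1$ and an additional factor $\log L$.*

*Proof.* Let $h=\hat u-u$. By (14) and (15),
$$\mathbb E\|Ah\|_1\le C_1t\,\mathbb E\|h\|_1+CN^2t^{\alpha+1}.\tag{16}$$
Apply Proposition 3.3 with $C_2t$ in place of $t$, where $C_2$ is a large constant. If $C_2t>1$, the theorem is trivial. Otherwise the first term on the right of (16) is absorbed, leaving $\mathbb E\|h\|_1\le CN^2t^\alpha$. In case (a) there is the extra factor $\log(2/t)\le C\log L$. □

The next two theorems concern the convex model.

**Theorem 5.2.** *Let $\hat u$ minimize (1) over $\Omega$. In the anisotropic case it may instead minimize (1) over $\Omega_m$, for any $m\ge L^2$. There is $\kappa_*>0$ such that the following statements hold.*

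*(a) If $u\in\mathcal S_1$ is calibrated and $\mu=\kappa\log L/(L\sqrt{t_1})$ with fixed $0<\kappa\le\kappa_*$, then*
$$N^{-2}\,\mathbb E\|\hat u-u\|_1\le C\big(\delta^2+(\sigma\delta)^{2/5}\big).$$
*(b) If $u\in\mathcal S_*$ is two-tone and $0\le\mu\le L^{-4}$, the same bound holds with an additional factor $\log L$.*

*Proof.* We compare $\hat u$ with $\bar u$, where $\bar u=u$ on $\Omega$ and $\bar u=\Pi_mu$ on $\Omega_m$.

Pixel averaging does not increase anisotropic TV. Indeed, differences of adjacent pixel means are averages of the corresponding derivative, against weights that form a partition of unity.

The function $\bar u-u$ has mean zero on each pixel. A pixel therefore contributes to $A(\bar u-u)(x)$ only if the border of $x+B$ cuts it, and this happens for a set of $x$ of area $O(1/m)$. By Poincaré's inequality,
$$\mathbb E|F(\bar u)-F(u)|\le\|A(\bar u-u)\|_1\le Cm^{-1}\|\bar u-u\|_1\le Cm^{-2}\,\mathrm{TV}(u)\le CN^2L^{-4}.$$
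Minimality of $\hat u$ now gives
$$\mathbb E\big[F(\hat u)-F(u)+\mu(\mathrm{TV}(\hat u)-\mathrm{TV}(u))\big]\le CN^2L^{-4}.\tag{17}$$

In case (a), put $\kappa'=\mu/\theta=2\kappa/c_0$ and $\kappa_*=c_0\kappa_0/2$. By (14), (15) and (17), inequality (16) holds with $\alpha=1$ and with $\mathcal D_{\kappa'}$ in place of $\|Ah\|_1$. Apply Proposition 3.4 with $C_2t$ and absorb as before.

In case (b), $\mu\,\mathrm{TV}(u)\le CN^2L^{-4}$. So (16) itself holds, and Proposition 3.3(a) finishes the proof. □

**Theorem 5.3.** *Let $\sigma=\tau=0$, and let*
$$m_0\le m\le c\,\frac{(1-r)^2L^2}{\log^2(NL)}$$
*with a sufficiently small constant $c$. Let $u$ be an $m$-digital scene, and use anisotropic TV. Suppose either that $u$ is calibrated and $\mu=\kappa(1-r)$ with fixed $0<\kappa\le\kappa_*$, or that $u$ is two-tone and $0\le\mu\le L^{-4}$. Then, with probability at least $1-(NL)^{-6}$, the scene $u$ is the unique minimizer of (1) over $\Omega_m$.*

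*Proof.* Use the last part of Proposition 4.2 with $\lambda=1$, so that $\delta_\ell^2\le c/m$. In the calibrated case, Proposition 3.5 shows that the objective at $w\in\Omega_m$ exceeds its value at $u$ by at least
$$\theta\big(\mathcal D_{\mu/\theta}-C\delta_\ell^2\|h\|_1\big)\ge\frac\theta m\Big(\frac1C-Cc\Big)\|h\|_1.$$
For small $c$, this is positive whenever $h\ne0$.

In the two-tone case the same bound holds for $F(w)-F(u)$. The TV term changes by at most $4\mu m\|h\|_1\le4c^2(1-r)m^{-1}\|h\|_1$, which is absorbed for small $c$. □

## 6. Lower Bounds

In this section the offsets are arbitrary. They may be deterministic or random, but they are known and are chosen independently of the scene and the noise.

**Theorem 6.1.** *Let $\alpha\ge1$, $N\ge K=200$ and $0\le\sigma\le1$. Let $\rho$ be small enough and $\Lambda$ large enough.*

*(a) For every placement of $L^2$ sensors and every estimator $\hat u$,*
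$$\sup_{u\in\mathcal S_\alpha}N^{-2}\,\mathbb E\|\hat u-u\|_1\ge c\big(L^{-2\alpha}+(\sigma/L)^{2\alpha/(2\alpha+3)}\big).$$
*For the aligned array, the supremum is also at least $cL^{-\alpha}$.*

*(b) Let $m\ge m_0$, with $m_0$ large enough. Two distinct $m$-digital scenes have identical noiseless data if the array is aligned and $m\ge10L$. The same is true for every placement if $m\ge15L^2$.*

*All these statements remain true for scenes that are both two-tone and calibrated for anisotropic TV.*

*Proof.* Take the octagon $\{|x_1|,|x_2|\le5,\ |x_1|+|x_2|\le7\}$. Smooth its corners within distance $\frac12$, preserving convexity and symmetry. Place copies with value $\omega_1$ on the background $\omega_0$, centered at $(100+200i,100+200j)$ for $0\le i,j<\lfloor N/200\rfloor$. Then $\Gamma_2$ is sparse.

Near each copy take $z_i=-\chi(x)\varsigma(x_i)$. Here $\chi$ is a cutoff equal to one on the copy, and $\varsigma$ is a smooth function with $|\varsigma|\le1$ that equals $\operatorname{sgn}$ outside $(-1,1)$. This field calibrates the scene, and continues to do so after any monotone change of a diagonal side.

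(a) In each copy, one side contains the diagonal $y_2=y_1$ of a unit cell, written in local coordinates. Replace this diagonal by
$$y_2=y_1+n^{-\alpha}\sum_{j=0}^{n-1}\vartheta_j\,\psi(ny_1-j),\qquad\vartheta_j\in\{0,1\}.$$
The function $\psi\ne0$ is smooth, supported in $(0,1)$, and satisfies $\int\psi=0$ and $|\psi'|\le\frac12$. Choose the bits independently and uniformly in all copies. Every resulting scene lies in the stated class.

Changing one bit changes $u$ only in the square $P_j=(j/n,(j+1)/n)^2$. The change has integral zero and $L^1$ norm $d\asymp n^{-\alpha-1}$. It therefore affects only sensors that have a border line through $P_j$. Let $m_j$ be their number. At most $4m_j$ samples change, each by at most $d$.

Each sensor has one vertical and one horizontal border line modulo one. Thus $\sum_jm_j\le2L^2$, and at least half of the indices satisfy $m_j\le4L^2/n$. Adding impulses cannot increase the Kullback–Leibler divergence. For these indices, the divergence $\mathrm{KL}$ between the two data distributions is therefore zero if $m_j=0$, and at most $CL^2n^{-2\alpha-3}/\sigma^2$ if $\sigma>0$.

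The two-point testing bound [20, Chapter 2] forces an average error of at least $\frac d4e^{-\mathrm{KL}}$ on $P_j$. If $\mathrm{KL}\le C$ for half of the indices, summing over squares and copies gives a Bayes risk of at least $cN^2n^{-\alpha}$. We use three choices of $n$.

- For $n=4L^2+1$, half of the $m_j$ vanish.
- For $\sigma>0$ and $n=\lceil(L/\sigma)^{2/(2\alpha+3)}\rceil$, half of the divergences are bounded.
- For the aligned array and $n=2L$, half of the $m_j$ vanish, because the borders occupy the same $L$ positions in both directions.

These bounds hold for every realization of the offsets, which proves (a).

(b) Digitize the base scene by pixel centers. For large $m$, this gives a two-tone, calibrated, $m$-digital scene with a unit staircase along the chosen diagonal.

The border lines occupy at most $L$ positions modulo one for the aligned array, and at most $2L^2$ in general. Under either hypothesis on $m$, some gap between these positions in $[0,1]$ has length at least $5/m$. Hence there is a $4\times4$ block of pixels on the diagonal that no border cuts.

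In this block, replace the column heights $(1,2,3,4)$ by $(2,2,3,3)$. The staircase stays monotone and the integral over the block is unchanged. So all measurements are unchanged. □

**Remark 6.2.** Without noise, the order $L^{-\alpha}$ is exact for the aligned array, up to a logarithm when $\alpha=1$. Suppose that $Ah$ vanishes at the aligned sample points. Comparing $Ah(x)$ with its value at the nearest sample gives $\|Ah\|_1\le CL^{-1}\|h\|_1$. Proposition 3.3, with $t$ a large multiple of $1/L$, then bounds the error of every data-consistent scene in $\mathcal S_\alpha$.

## 7. Conclusion

For piecewise constant scenes with sparse edges, known random displacements change the noiseless error of a Bose–Boo array from $L^{-\alpha}$ to $L^{-2\alpha}$, up to logarithms. Salt-and-pepper noise of any fixed density below one does not affect this order. Under Gaussian noise, again up to logarithms, the displaced array has a better order than the aligned one when $\sigma\ll L^{-\alpha-1/2}$, and the full gain is reached when $\sigma\le L^{-2\alpha-2}$. For two-tone and calibrated scenes, the rate with $\alpha=1$ is attained by the $\mathrm{env}_{\ell^1}$/TV model itself.

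The results assume ideal box averaging and exactly known displacements that fill their admissible range. The constants have not been optimized, so the theorems describe the behavior for large $L$. We have not given an efficient algorithm for general gray-level scenes with junctions, or for the faster rates with $\alpha>1$.
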